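# The Capacity Needed for Tree-Based Submodular Compression Is Θ(k log log n)

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based compression maximizes a monotone submodular function of $n$ items under a cardinality constraint $k$. It repeatedly partitions the items at random among machines of capacity $\mu$ and keeps $k$ items from each machine. The method was proposed so that $\mu$ need not grow with $n$, but its known guarantee decays with the number of rounds. We show that no choice of compression subroutine removes this decay. For every subroutine, even a randomized one with unlimited running time, a constant approximation factor requires capacity $\Omega(k\log\log n)$. At any fixed capacity the factor falls to $O(k^{-1/4})$ as $n$ grows. The capacity bound is tight: we give a subroutine with which the unmodified framework attains a constant factor at capacity $O(k\log\log n+k^2\log k)$.

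## 1. Introduction

A common way to summarize a large data set is to split it among machines, let each select a few items, and repeat on the selected items. For submodular objectives, two such rounds on a random partition give a constant approximation factor. However, they need machines that hold about $\sqrt{nk}$ items.

Lucic et al. (2016) asked for *horizontal scalability*, meaning that larger inputs should need more machines but not larger ones. Their framework repeats the random partition for $r\approx\log_{\mu/k}(n/k)$ rounds and leaves the compression subroutine to the user. They prove a factor of $1/(2r)$ for GREEDY, and of $1/((1+\beta)r)$ for any $\beta$-nice subroutine.

These guarantees vanish when $n$ grows and $\mu$ stays fixed. A bad example for GREEDY would not show that the framework is at fault, since another subroutine might do much better. We therefore ask what the best possible subroutine achieves.

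**Our contribution.** We determine the capacity that the framework needs for a constant factor. For every sufficiently large fixed $k$, it is $\Theta(k\log\log n)$ as $n\to\infty$. The lower bound is information-theoretic and assumes nothing about how a machine chooses among its items. The upper bound replaces $1/(2r)$ by an absolute constant, even when there are $\log n/\log\log\log n$ rounds, by changing only the subroutine.

## 2. Background and Related Work

Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular, with $f(\emptyset)=0$. Write $f(X\mid Y)=f(X\cup Y)-f(Y)$, and let OPT maximize $f$ among sets of at most $k$ items.

Mirzasoleiman et al. (2013) introduced the two-round greedy scheme. For arbitrary partitions, composable core-sets achieve at most a factor $O(\log k/\sqrt k)$ (Indyk et al., 2014). Assadi & Khanna (2018) prove round lower bounds, also for arbitrary partitions. Random partitions avoid these barriers and give constant factors in two rounds (Barbosa et al., 2015; Mirrokni & Zadimoghaddam, 2015). The latter paper also shows that randomized core-sets of size $\mathrm{poly}(k)$ cannot beat $1-1/e$.

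The closest work is that of Lucic et al. (2016). Gopal et al. (2025) analyze GREEDY on a fixed accumulation tree after one random partition, with a guarantee that also worsens as machines are added. We know of no earlier result that excludes a constant factor for all subroutines when every round uses a fresh random partition.

Algorithms that pass on more than a set of items lie outside the framework. Kumar et al. (2013) broadcast a partial solution, and streaming algorithms maintain partial solutions in $O(k/\varepsilon)$ memory (Kazemi et al., 2019). Both reach $1/2-\varepsilon$. Our lower bound does not apply to them.

| SUBROUTINE | CAPACITY | APPROXIMATION |
|---|---|---|
| GREEDY (Barbosa et al., 2015) | $\sqrt{nk}$ | at least $(1-1/e)/2$ |
| GREEDY (Lucic et al., 2016) | $\mu>k$ | at least $1/(2r)$ |
| Any (Theorem 3.2) | fixed $\mu\ge 2k$ | $O(k^{-1/4})$ |
| Any (Corollary 4.2) | $2k\le\mu\le c_\varepsilon k\log\log n$ | less than $\varepsilon$ |
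| MEDIAN-GREEDY (Theorem 4.1) | $O(k\log\log n+k^2\log k)$ | $\Omega(1)$ |

*Table 1.* Factors for compression with random partitions. The two impossibility results hold for large $k$ and $n\to\infty$.

Several of our tools are borrowed. Hiding optimal items in a function that otherwise depends only on cardinality goes back to Nemhauser & Wolsey (1978). The use of Ramsey's theorem to remove item names follows Yao (1981). The upper bound uses the ordered marginals of Mirrokni & Zadimoghaddam (2015) and the analysis of rejected items from that paper and Barbosa et al. (2015). It also uses a threshold proportional to the current value, as in Buchbinder et al. (2015), a sampling argument as in Kumar et al. (2013), and a standard correlation-gap estimate.

## 3. A Lower Bound for Every Subroutine

**Framework.** Throughout, $\mu\ge2k$ and $B=\mu/k$. The framework of Lucic et al. starts with the pool $A_0=V$. Round $t$ uses $m_t=\lceil|A_t|/\mu\rceil$ machines with $\lceil|A_t|/m_t\rceil$ slots each, and places the items in distinct slots uniformly at random. Each machine applies the subroutine to its items, and $A_{t+1}$ is the union of the outputs. After $r=\max\{1,\lceil\log_B(|V|/\mu)\rceil+1\}$ rounds, the result $S$ is the best output seen in any round.

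A machine is *full* if it holds $\mu$ items. When $|A_t|\ge\mu^2$, fewer than $\mu$ machines are not full.

**Definition 3.1.** *A subroutine is a randomized map that receives a set $T\subset\mathbb N$ of at most $\mu$ items, together with the values of $f$ on all subsets of $T$, and returns at most $k$ items of $T$. The map may depend on $k$, $\mu$ and an upper bound $n$ on $|V|$. All calls use the same map, with independent random bits.*

This includes GREEDY with any local tie-breaking rule, its threshold and stochastic variants, local search, and exhaustive search.

**Theorem 3.2.** *Let $p$ be a positive integer with $k\ge p^4$, and suppose that*

$$\ln\log_\mu n\ \ge\ 33\,\frac{\mu}{k}\,p^4\ln p .$$

*Then for every subroutine there is an instance with at most $n$ items on which $\mathbb E[f(S)]\le\frac{12}{p}f(\mathrm{OPT})$. This remains true if the subroutine may return $\mu/2$ items, any finite number of rounds is run, and $S$ is the best set of at most $k$ items contained in an output.*

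The instance consists of at most $k$ valuable items and many decoys. A valuable item usually stands out on its machine. In each round, however, with probability $\exp(-O_p(B))$, its companions make it look exactly like a typical decoy on a typical machine. Typical machines must discard most of their items, so after $\exp(O_p(B))$ rounds few valuable items remain. The main obstacle is that a subroutine can use the order of the names to reshape the pool until the valuable items occupy protected positions. We prevent this with a fixed-point argument.

The theorem is trivial for $p<12$, so assume $p\ge12$.

### 3.1. The Hard Function

Put $q=p^4$. A *cluster* consists of $q$ *special* items $o_1,\dots,o_q$ and any number of *decoys*. Each decoy has a *label* in $[q]$.

**Lemma 3.3.** *There are an integer-valued monotone submodular function $\varphi$ on a cluster and a function $g$ on the non-negative integers, with $g$ depending only on $p$, such that:*

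*(a) $\varphi(X)=g(|X|)$ if $X$ contains only decoys;*

*(b) $\varphi(X)=g(|X|)$ if $X$ consists of $o_j$ and decoys with label $j$;*

*(c) $\varphi\le p^{10}$, with equality on $\{o_1,\dots,o_q\}$;*

*(d) $\varphi(X)\le2p^9+4p^5|X|+p^6b$ if $X$ contains $b$ special items.*

**Proof.** Let $\ell=p^3$ and $\tau=p^6+4p^5$. Let $a_j(X)$ count the decoys with label $j$ in $X$, and define

$$\chi(X)=\tau\ell+\big(4p^5|X|-|X|^2\big)+\sum_{j:\,o_j\in X}\big(\ell-a_j(X)\big)_+^2 .$$

Set $\varphi(X)=\min\{\tau|X|,\ \chi(X),\ p^{10}\}$ if $|X|\le p^5+1$, and $\varphi(X)=p^{10}$ otherwise. The formula already gives $p^{10}$ at sizes $p^5$ and $p^5+1$. Hence it suffices to check monotonicity and submodularity on the four sets between $X$ and $X\cup\{x,y\}$, for $|X|<p^5$.

On these sets the quadratic term has increments in $[2p^5-1,\,4p^5]$ and second difference $-2$. The sum has increments in $[-(2\ell-1),\,\ell^2]$. Its second difference is at most $2$ if $x,y$ are decoys with the same label, and at most $0$ otherwise. So $\chi$ is submodular there, with increments in $[0,\tau]$.

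Taking the minimum with a constant preserves submodularity of a nondecreasing or nonincreasing submodular function. Applied to $\chi(X)-\tau|X|$, this shows that $\min\{\tau|X|,\chi(X)\}$ is submodular. That function is nondecreasing, so $\varphi$ is monotone and submodular.

Define $g$ by dropping the sum from $\chi$, which gives (a). In (b), either $a_j(X)\ge\ell$ and the sum vanishes, or $|X|\le\ell$ and both sides equal $\min\{\tau|X|,p^{10}\}$. Part (c) follows from $\tau q\ge\ell^2q=p^{10}$. Part (d) follows from $\varphi\le\chi$ and $\tau\ell\le2p^9$ when $|X|\le p^5$, and from (c) otherwise. □

We use $N=\lfloor k/q\rfloor$ clusters $V_1,\dots,V_N$ and set $f(X)=\sum_i\varphi(X\cap V_i)$. When all special items are present, $f(\mathrm{OPT})=Np^{10}$. Since $k\le2Nq$, a set $X$ of at most $k$ items, $b$ of them special, satisfies

$$f(X)\le10Np^9+p^6b. \tag{1}$$

### 3.2. Approximation Factor on the Hard Instance

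**Removing names.** Call a subroutine *comparison-based* if its output distribution is invariant under order-preserving renamings of its input. It suffices to treat such subroutines.

To see this, note that there are finitely many set functions on at most $\mu$ ordered items with values in $\{0,\dots,Np^{10}\}$. Color each set of at most $\mu$ names by the table of all output probabilities for all these functions, rounded to a fine grid. Ramsey's theorem gives an infinite set of names on which the color depends only on the size of the set. On these names, every call is as close as we like in total variation to a call of one comparison-based subroutine. We choose the grid so that the approximation factor changes by at most $1/(2p)$.

**Placing the special items.** Consider a machine with $\mu$ decoys. Give them independent uniform clusters, and order them by independent uniform positions in $[0,1]$. Let $\pi(u)$ be the probability that a given decoy is kept, conditioned on its position being $u$. Permuting the clusters does not change the function the subroutine sees, so this probability does not depend on the decoy's own cluster.

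The function $\pi$ is a $\mu$-Lipschitz polynomial, since it is the expectation of a $[0,1]$-valued function of a $\mathrm{Bin}(\mu-1,u)$ variable. Let $\bar\pi=\int_0^1\pi$. The expected output size is $\mu\bar\pi$, so $\bar\pi\le1/2$.

If $\mu\bar\pi<1/p$, some such machine returns the empty set with probability above $1-1/p$. Taking its items as the whole instance proves the theorem. We may therefore assume $\bar\pi\ge\mu^{-2}$. Define

$$H(u)=\frac1{\bar\pi}\int_0^u\pi ,$$

and let $H_t$ be its $t$-fold iterate, with $H_0(u)=u$. Each $H_t$ is a $\mu^{2t}$-Lipschitz distribution function on $[0,1]$.

There is a point $u^*$ with $H(u^*)=u^*$ and $H'(u^*)\le1$: take $0$ if $H'(0)\le1$, and the smallest positive fixed point otherwise. Thus

$$H_t(u^*)=u^*\ \text{ for all }t,\qquad \pi(u^*)\le\bar\pi\le1/2. \tag{2}$$

Let $V=[n]$, and say that item $x$ has *position* $x/n$. The special items are $Nq$ consecutive items with positions within $\mu/n$ of $u^*$. Every other item is a decoy whose cluster and label are independent and uniform.

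**The evolution of the pool.** Put $\kappa=q^{-8qB}/5$ and $t_0=\lceil(\ln p)/\kappa\rceil$. Then $100t_0\le p^{33qB}$, so the hypothesis gives $n\ge\mu^{100t_0}$.

Let $\varepsilon_t=\mu^{6t}n^{-1/4}$. Call $A_t$ *regular* if $|A_t|\ge n\mu^{-3t}$ and, for all $i\in[N]$ and $z\in[0,1]$,

$$\left|\frac{|\{x\in A_t\cap V_i:\ x/n\le z\}|}{|A_t|}-\frac{H_t(z)}N\right|\le\varepsilon_t .$$

For $t\le t_0$ we have $n\mu^{-3t}\ge n^{0.97}$ and $\varepsilon_t\le n^{-0.19}$.

An *ideal point* of round $t$ has a position with distribution function $H_t$ and an independent uniform cluster. The *$z$-pattern* of a sequence of points records their clusters and the relative order of their positions and $z$. The next lemma is proved in Appendix A.

**Lemma 3.4.** *(a) Let $t\le t_0$ and let $A_t$ be regular. The $z$-pattern of at most $\mu$ items sampled from $A_t$ without replacement is within total variation distance $\mu^3\varepsilon_t$ of the $z$-pattern of independent ideal points.*

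*(b) With probability at least $1-(t_0+1)/n$, all of $A_0,\dots,A_{t_0}$ are regular.*

**Proof of Theorem 3.2.** Reveal all clusters at the start, but reveal the label of a decoy only when it shares a machine with a special item. By Lemma 3.3(a), unrevealed labels have had no effect on the process. They therefore remain independent and uniform given the history. At most $k\mu t_0\le n^{0.03}$ labels are revealed before round $t_0$.

Fix $t<t_0$ and a history in which $A_t$ is regular. Let $x\in A_t$ be special item $o_j$ of cluster $i$, and let $z$ be its position. Draw the partition and the random bits of round $t$, and consider three events.

1. The machine of $x$ is full, and all its other items are unrevealed decoys.
2. At most $8qB$ of these other items lie in cluster $i$.
3. With these random bits, the subroutine would discard $x$ if $x$ were a decoy of cluster $i$.

The first event fails with probability at most $n^{-0.9}$. On a full machine, the other two are determined by the random bits and the $z$-pattern of the companions of $x$. For ideal companions, the second fails with probability at most $1/4$, by Markov's inequality and $\mu/N\le2qB$. By (2), the third fails with probability

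$$\pi(H_t(z))\le\tfrac12+\mu^{2t+2}/n .$$

The actual companions are sampled from $A_t\setminus\{x\}$, which is within distance $\mu/|A_t|$ of sampling from $A_t$. By Lemma 3.4(a), all three events hold with probability at least $1/5$.

None of the events depends on unrevealed labels. Given all three, the companions in cluster $i$ therefore all have label $j$ with probability at least $q^{-8qB}$. In that case Lemma 3.3(b) shows that every subset of the machine has the value it would have if $x$ were a decoy, so $x$ is discarded. Thus $x$ is lost in round $t$ with probability at least $\kappa$.

It follows that a given special item reaches $A_{t_0}$ through regular pools with probability at most $(1-\kappa)^{t_0}\le1/p$. Except with probability $n^{-1/2}$, the pools up to $A_{t_0}$ are regular and no two special items share a machine before round $t_0$. The number $b$ of special items in $S$ therefore satisfies

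$$\mathbb E[b]\le1+Nq/p+Nq\,n^{-1/2}\le Np^3+2 .$$

By (1), $\mathbb E[f(S)]\le11Np^9+2p^6\le(11.5/p)\,f(\mathrm{OPT})$. Some fixed choice of clusters and labels satisfies the same bound. Adding the error $1/(2p)$ from the removal of names completes the proof. □

## 4. A Subroutine with Matching Capacity

**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ and a subroutine with the following property. If $n\ge16$ and $\mu\ge C_0(k\log\log n+k^2\log k)$ is even, then $\mathbb E[f(S)]\ge c_0f(\mathrm{OPT})$ on every instance with at most $n$ items. The subroutine knows only $k$ and makes $O(\mu^2)$ value queries per call.*

**Corollary 4.2.** *Fix $0<\varepsilon\le c_0$ and $k\ge(13/\varepsilon)^4$. For all large $n$, the least capacity $\mu\ge2k$ at which some subroutine attains factor $\varepsilon$ on all instances with at most $n$ items is more than $c_\varepsilon k\log\log n$ and at most $3C_0k\log\log n$. Here $c_\varepsilon>0$ depends only on $\varepsilon$.*

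The upper bound in the corollary is Theorem 4.1. Below that capacity, $\ln\log_\mu n\ge\frac12\ln\ln n$ for large $n$, so Theorem 3.2 with $p=\lfloor12/\varepsilon\rfloor+1$ gives the lower bound.

For $k\le3$, keeping the best single item proves Theorem 4.1. Otherwise let $s=\lfloor k/4\rfloor$, so that $k\le7s$, and put $\lambda=60$ and $D=1500$. We do not optimize constants.

Algorithm 1 forwards random items unless it has strong evidence that an item would improve a random sample. The distribution of the pool then changes only when its quality improves.

**Algorithm 1** MEDIAN-GREEDY

1. If $|T|\le k$, return $T$.
2. Give the items independent uniform priorities for breaking ties. Split $T$ at random into halves of sizes $\lfloor|T|/2\rfloor$ and $\lceil|T|/2\rceil$.
3. For each half $C$, whose items are the *candidates*:
   - Draw $d=\lfloor|T|/(4s)\rfloor$ disjoint uniformly random *tests* $R_1,\dots,R_d$ of size $s$ from the other half.
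   - Let $M$ be the $\lceil d/D\rceil$-th largest of the values $f(R_i)$.
   - Let the *score* $\Delta(x\mid K)$ be the $\lceil d/2\rceil$-th largest of the values $f(x\mid R_i\cup K)$.
   - Start with $K=\emptyset$. While $|K|<s$ and some candidate has score above $\lambda M/s$, add the candidate with the largest score to $K$.
   - Keep $K$ and $2s-|K|$ uniformly random items of $C\setminus K$.
4. Return the items kept from both halves.

### 4.1. The Loss in One Round

Normalize $f(\mathrm{OPT})=1$. For fixed tests and priorities, let $K(C)$ be the set selected from candidates $C$. Let $\Sigma$ be the sum of its scores at the times of selection. Say that $C$ *rejects* $x$ if $x\notin K(C\cup\{x\})$; in that case $K(C\cup\{x\})=K(C)$. Scores decrease as $K$ grows, so every $x$ that lies in $C$ or is rejected by $C$ satisfies

$$\Delta(x\mid K(C))\le(\lambda M+\Sigma)/s. \tag{3}$$

For an ordered set $Q$, an item $x\in Q$ and any set $Z$, define

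$$w(x)=f(x\mid Q_{<x}),\qquad c_Z(x)=w(x)-f(x\mid Q_{<x}\cup Z).$$

The quantity $c_Z(x)$ lies in $[0,w(x)]$, increases with $Z$, and is at least $w(x)-f(x\mid Z)$. For $Z\subseteq Z'$,

$$\sum_{x\in Q}\big(c_{Z'}(x)-c_Z(x)\big)=f(Q\mid Z)-f(Q\mid Z')\le f(Z')-f(Z). \tag{4}$$

If $Z$ is random and $\Pr[f(x\mid Z)\le\theta]\ge1/3$, then

$$w(x)\le\theta+3\,\mathbb E[c_Z(x)]. \tag{5}$$

If this condition holds for every $x\in Q$, then summing and using (4) gives

$$f(Q)\le|Q|\theta+3\,\mathbb E[f(Z)]. \tag{6}$$

From now on $w$ and $c_Z$ refer to $Q=\mathrm{OPT}$, and $w(X)=\sum_{x\in X}w(x)$. Thus $w(\mathrm{OPT})=1$, and $w(X)\le f(X)$ for $X\subseteq\mathrm{OPT}$.

Let $L_t=\mathrm{OPT}\setminus A_t$, and let $Y_t$ be the best output value in round $t$. For a set $R$ of $s$ independent uniform draws from $A_t$, put $F_t=\mathbb E_R[f(R)]$ and $\bar c_t(x)=\mathbb E_R[c_R(x)]$. Write $\mathbb E_t$ for expectation given the history before round $t$.

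**Lemma 4.3.** *In every round, $F_t\le\mathbb E_t[Y_t]$ and $\mathbb E_t[w(L_{t+1}\setminus L_t)]=O(\mathbb E_t[Y_t])$.*

**Proof.** Generate the random items kept from a half by scanning it in random order. The first $s$ items of that order are always kept. Hence the output of the largest machine contains a uniform subset of $A_t$ of size $\min\{s,|A_t|\}$. This proves the first claim. It also shows that every test has expected value at most $\mathbb E_t[Y_t]$.

Let $\bar f$ be the average value of the tests of a half. Then $M\le D\bar f$ and $\Sigma\le f(K(C))$. Apply (3) and (6) with $Z=R_i\cup K(C)$ for a uniform $i$. Every set $Q$ of at most $k$ items, each in $C$ or rejected by $C$, satisfies

$$f(Q)=O\big(\bar f+f(K(C))\big). \tag{7}$$

Condition on the sizes of all machines and halves. Pick a uniformly random occupied place, and let $x^*$ be its item. Machines with at most $k$ items lose nothing, so count only outcomes in which the machine of $x^*$ is larger. Let $C^-$ be the rest of its half.

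Given $C^-$ and the tests of this half, $x^*$ is uniform among the remaining items, of which there are at least $|A_t|/4$. Hence, for $x\in A_t$,

$$\Pr[x\text{ is lost}]=|A_t|\Pr[x^*=x\text{ and it is lost}]\le4\Pr[C^-\text{ rejects }x].$$

Apply (7) to the optimal items rejected by $C^-$. This bounds the expected lost weight by $O(\mathbb E_t[\bar f+f(K(C^-))])$. Apply (7) again, with $C=C^-\cup\{x^*\}$ and $Q=K(C^-)$, to get $f(K(C^-))=O(\bar f+Y_t)$. □

### 4.2. Approximation Factor over All Rounds

Summing Lemma 4.3 over all rounds would lose a factor $r$. While the pool is large, we instead pay for losses with the growth of $F_t$. Define

$$\Phi_t=500F_t+\sum_{x\in L_t}\big(3\bar c_t(x)-w(x)\big).$$

The following lemma is proved in Appendix B.

**Lemma 4.4.** *If $|A_t|\ge\mu^{10}$, then*

$$\mathbb E_t[\Phi_{t+1}]-\Phi_t\ \ge\ -\frac{2\lambda DF_t}{s}\,\mathbb E_t\big[|L_{t+1}\setminus L_t|\big]-O\!\left(e^{-\Omega(B)}+\frac{\mu^4}{|A_t|}\right).$$

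**Proof of Theorem 4.1.** Each half scores $O(\mu)$ candidates against $O(\mu/s)$ tests at most $s$ times, which gives the query bound.

We have $m_{t+1}\le\lceil m_t/B\rceil$, so $m_t<(|V|/\mu)B^{-t}+2$. In particular, the last round has at most two machines. Since $B\ge\sqrt\mu$, the same recursion shows that at most 20 rounds discard anything once $|A_t|<\mu^{10}$.

Let $\alpha=1/(28\lambda D)$, and let $\sigma\le r-1$ be the first round in which $|A_t|<\mu^{10}$ or $F_t>\alpha$. This is decided before the round starts, so Lemma 4.3 gives $\mathbb E[F_\sigma]\le\mathbb E[Y_\sigma]\le\mathbb E[f(S)]$.

Sum Lemma 4.4 over $t<\sigma$. At most $k$ optimal items are ever lost, so the first terms total at most $2\lambda D\alpha k/s\le1/2$. The pool at least halves in each of these rounds, so the error terms total $O(e^{-\Omega(B)}\log n+\mu^{-6})$. This is at most $1/4$ when $C_0$ is large. We have $\Phi_0\ge0$, and (4) gives $\Phi_\sigma\le503F_\sigma-w(L_\sigma)$. Therefore

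$$\mathbb E[w(L_\sigma)]\le503\,\mathbb E[f(S)]+3/4 .$$

It remains to bound the weight of $\mathrm{OPT}\cap A_\sigma$. If $F_\sigma>\alpha$, this weight is at most $F_\sigma/\alpha$. Otherwise $|A_\sigma|<\mu^{10}$, and each of these items is either lost in the next 20 rounds or lies in one of the at most two final outputs. By Lemma 4.3, $\mathbb E[w(\mathrm{OPT}\cap A_\sigma)]=O(\mathbb E[f(S)])$. Adding the two bounds gives $1\le3/4+O(\mathbb E[f(S)])$. □

## 5. Conclusion

No subroutine gives tree-based compression both a fixed capacity and a constant approximation factor. The necessary growth is slow, however: capacity of order $k\log\log n$ is both necessary and sufficient as $n\to\infty$.

We have not determined whether the additive term $k^2\log k$ is needed, or the exact factor below the threshold. The lower bound does not cover subroutines that share random bits or are told the round number. For subroutines that use names other than by comparing them, it draws the names from a very large range.

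## References

Assadi, S. and Khanna, S. Tight bounds on the round complexity of the distributed maximum coverage problem. In *SODA*, 2018.

Barbosa, R., Ene, A., Nguyen, H. L., and Ward, J. The power of randomization: Distributed submodular maximization on massive datasets. In *ICML*, 2015.

Buchbinder, N., Feldman, M., and Schwartz, R. Online submodular maximization with preemption. In *SODA*, 2015.

Gopal, S., Ferdous, S. M., Pothen, A., and Maji, H. GreedyML: A parallel algorithm for maximizing constrained submodular functions. In *SEA*, 2025.

Indyk, P., Mahabadi, S., Mahdian, M., and Mirrokni, V. Composable core-sets for diversity and coverage maximization. In *PODS*, 2014.

Kazemi, E., Mitrovic, M., Zadimoghaddam, M., Lattanzi, S., and Karbasi, A. Submodular streaming in all its glory: Tight approximation, minimum memory and low adaptive complexity. In *ICML*, 2019.

Kumar, R., Moseley, B., Vassilvitskii, S., and Vattani, A. Fast greedy algorithms in MapReduce and streaming. In *SPAA*, 2013.

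Lucic, M., Bachem, O., Zadimoghaddam, M., and Krause, A. Horizontally scalable submodular maximization. In *ICML*, 2016.

Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.

Mirrokni, V. and Zadimoghaddam, M. Randomized composable core-sets for distributed submodular maximization. In *STOC*, 2015.

Mirzasoleiman, B., Karbasi, A., Sarkar, R., and Krause, A. Distributed submodular maximization: Identifying representative elements in massive data. In *NIPS*, 2013.

Nemhauser, G. L. and Wolsey, L. A. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3), 1978.

Yao, A. C. Should tables be sorted? *Journal of the ACM*, 28(3), 1981.

## A. Detailed Analysis of Lemma 3.4

**Proof of (a).** Passing to sampling with replacement costs at most $\mu^2/|A_t|$. Now replace the samples by ideal points one at a time. Given the other points, their positions and $z$ cut $[0,1]$ into at most $2\mu+1$ intervals, counting singletons. The pattern depends only on the interval and the cluster of the point being replaced.

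By regularity and the continuity of $H_t$, the two distributions differ by at most $2\varepsilon_t$ on each pair of an interval and a cluster. Since $N\le\mu/32$, the total distance is at most

$$\mu^2/|A_t|+\mu(2\mu+1)N\varepsilon_t\le\mu^3\varepsilon_t .$$

**Proof of (b).** Hoeffding's inequality and a union bound show that $A_0$ is regular with probability at least $1-1/n$. Suppose that $A_t$ is regular, with $t<t_0$.

Let $X(i,z)$ count the items of $A_{t+1}\cap V_i$ with position at most $z$. Let $\hat X(i,z)$ be the same count when special items are treated as decoys of their clusters and machines that are not full are ignored. At most $k+\mu$ machines are affected, so $|X-\hat X|\le\mu^2$.

On a machine of $\mu$ ideal points, a given point is kept, lies in cluster $i$ and has position at most $z$ with probability

$$\frac1N\int_0^{H_t(z)}\pi=\frac{\bar\pi H_{t+1}(z)}N .$$

Condition on the set of occupied slots. By (a), $\mathbb E[\hat X(i,z)]/|A_t|$ is within $\mu^3\varepsilon_t+\mu^2/|A_t|$ of this number.

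Exchanging two items, or changing the random bits of one machine, changes $\hat X$ by at most $\mu$. Expose the slots and then the random bits. Azuma's inequality gives

$$\Pr\Big[|\hat X-\mathbb E\hat X|>|A_t|n^{-1/4}\Big]\le2\exp\!\Big(-\frac{|A_t|n^{-1/2}}{4\mu^2}\Big)\le2\exp(-n^{0.45}/4).$$

There are at most $N(n+1)$ distinct counts. Hence, with probability at least $1-1/n$, all $i$ and $z$ satisfy

$$\left|\frac{X(i,z)}{|A_t|}-\frac{\bar\pi H_{t+1}(z)}N\right|\le\xi:=2\mu^3\varepsilon_t .$$

Summing over $i$ at $z=1$ shows that $|A_{t+1}|/|A_t|$ is within $N\xi\le\bar\pi/2$ of $\bar\pi$. So $|A_{t+1}|\ge|A_t|\mu^{-3}$, and

$$\left|\frac{X(i,z)}{|A_{t+1}|}-\frac{H_{t+1}(z)}N\right|\le\frac{2\xi}{\bar\pi/2}\le8\mu^5\varepsilon_t\le\varepsilon_{t+1}.$$

Thus $A_{t+1}$ is regular, and a union bound over $t$ finishes the proof. □

## B. Detailed Analysis of Lemma 4.4

Fix the history and write $A=A_t$, $F=F_t$ and $\bar c=\bar c_t$. The letter $R$ denotes a fresh set of $s$ independent uniform draws from $A$.

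**An ideal half.** An ideal half has $h=\mu/2$ candidates and $d=\lfloor\mu/(4s)\rfloor$ tests, all formed by independent uniform draws from $A$. Repeated draws count as separate candidates with separate priorities. Let $C^-$ consist of the first $h-1$ candidates, let $K^-=K(C^-)$, and let $K$ be the selection from all $h$. Define

$$\gamma(J)=\mathbb E_R[f(J\mid R)],\qquad G=\mathbb E[\gamma(K^-)],\qquad\rho=\frac{\mathbb E|K^-|}{2s}.$$

Let $\mathcal E$ be the event that the following three statements hold.

(i) For every $J\subseteq C^-$ with $|J|\le s$ and every $x\in C^-\cup\mathrm{OPT}$, each of the events $f(x\mid R\cup J)\ge\Delta(x\mid J)$ and $f(x\mid R\cup J)\le\Delta(x\mid J)$ has probability at least $1/3$ over $R$.

(ii) $\Pr_R[f(R)\ge M]\ge1/(2D)$ and $\Pr_R[f(R)>M]\le3/(2D)$.

(iii) $C^-$ rejects a fresh candidate with probability at least $1/2$.

The empirical distribution function of $d$ independent samples is uniformly within $\eta$ of the true one, except with probability $2e^{-2d\eta^2}$ (Massart, 1990). Condition on the candidates and take $\eta=1/(2D)$. By a union bound, (i) or (ii) fails with probability at most $4\mu^{s+1}e^{-d/(2D^2)}$.

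For (iii), condition on the tests. Whether a candidate is rejected depends only on that candidate and the selected sequence, and all unselected members of $C^-$ are rejected. There are at most $\mu^s$ choices for the indices of the selected sequence. So (iii) fails with probability at most $\mu^s2^{-(h-1-s)}$.

Since $B\ge C_0k\log k$ with $C_0$ large, $\delta:=\Pr[\mathcal E^c]\le e^{-\Omega(B)}$. Let $\Sigma$ be the sum of scores for $K^-$. On $\mathcal E$ we have

$$M\le2DF,\qquad 3\gamma(K^-)\ge\Sigma\ge\lambda M|K^-|/s. \tag{8}$$

Also, $K=K^-$ whenever the last candidate is rejected, so (iii) gives

$$\mathbb E[\gamma(K)]\ge G/2-\delta. \tag{9}$$

**Selected items pay for the space they take.** We claim that

$$\rho F\le G/20+O(\delta). \tag{10}$$

Condition on tests that satisfy (ii). If $M\ge F/2$, then (8) gives $F|K^-|/(2s)\le\gamma(K^-)/20$ on $\mathcal E$.

If $M<F/2$, take $D/2$ disjoint blocks $Q_j$ of $s$ candidates from $C^-$. By (ii), the blocks other than a given one all have value at most $M$ with probability at least $1/4$. Hence

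$$\mathbb E\big[\max_jf(Q_j)\big]\ge\frac D2\cdot\frac14\,\mathbb E_R\big[(f(R)-M)_+\big]\ge\frac{DF}{16}\ge93F .$$

On $\mathcal E$, apply (3), (6) and (8) with $Z=R\cup K^-$. Every block satisfies

$$f(Q_j)\le\lambda M+3F+6\gamma(K^-)\le33F+6\gamma(K^-).$$

Thus the conditional mean of $\gamma(K^-)$ is at least $10F-\Pr[\mathcal E^c\mid\text{tests}]$, while $F|K^-|/(2s)\le F/2$. Averaging both cases over the tests proves (10).

**Lost optimal items are covered.** For $x\in\mathrm{OPT}$ let

$$u(x)=\big(w(x)-3\bar c(x)-2\lambda DF/s\big)_+ .$$

If $\mathcal E$ holds and $C^-$ rejects $x$, then (3), (5) and (8) give

$$u(x)\le3\gamma(K^-)/s+3\,\mathbb E_R\big[c_{R\cup K^-}(x)-c_R(x)\big].$$

The right side is non-negative for every $x$. Summing, with (4) and $k\le7s$, gives

$$\sum_{x\in\mathrm{OPT}}u(x)\Pr[C^-\text{ rejects }x]\le24G+\delta. \tag{11}$$

**The next sample improves.** If the last candidate is rejected, it is kept with probability at least $(2s-|K^-|)/h$. If it is selected, it is kept with probability $1\ge(2s-|K^-|)/h+1/2$. By symmetry among candidates, a uniform draw from the $2s$ kept items equals a given $y\in A$ with probability at least

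$$\frac{1-\rho}{|A|}+\nu(y),\qquad\text{where }\nu(y)=\frac{\Pr[y\in K]}{4s}.$$

Let $R'$ consist of $s$ such draws from independent ideal halves. We can generate it from $R$ as follows, with choices independent of $R$ and across coordinates. Each coordinate is retained with probability $1-\rho$, is replaced by $y$ with probability $\nu(y)$, and is otherwise drawn from the leftover distribution. Let $R^0$ be the retained items and $W$ the replacements drawn from $\nu$. Submodularity gives

$$f(R')\ge f(R^0)+f(W\mid R),\qquad\mathbb E[f(R^0)]\ge(1-\rho)F .$$

Exposing $W$ one coordinate at a time gives $\mathbb E[f(W\mid R)]\ge s\sum_y\nu(y)\,\mathbb E[f(y\mid R\cup W)]$. Taking $K$ independent of $R$ and $W$, we obtain

$$\mathbb E[\gamma(K)]\le\mathbb E[f(W\mid R)]+\sum_y\Pr[y\in K]\,\mathbb E[f(y\mid R\cup W)]\le5\,\mathbb E[f(W\mid R)].$$

Together with (9) and (10), this yields

$$\mathbb E[f(R')]\ge F+G/20-O(\delta). \tag{12}$$

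Put $e(x)=\mathbb E[c_R(x)-c_{R^0}(x)]\ge0$. By (4) and (10),

$$\mathbb E[c_{R'}(x)]\ge\bar c(x)-e(x),\qquad\sum_{x\in\mathrm{OPT}}e(x)\le\rho F\le G/20+O(\delta). \tag{13}$$

**Returning to the actual round.** Take $s$ uniform draws from $A_{t+1}$, and fix $x\in\mathrm{OPT}\cap A$. Output sizes depend only on input sizes, so the machines that supply the draws can be chosen before their contents are exposed. Except with probability $O(\mu^3/|A|)$, these machines and the machine of $x$ are distinct and full. Replacing their items other than $x$ by independent draws costs $O(\mu^4/|A|)$ in total variation.

Up to this error, the draws have the law of $R'$ and are independent of whether $x$ is lost. Up to the same error, $x$ is lost with probability at most $\Pr[C^-\text{ rejects }x]$. The errors are weighted by $O(w(x))$, and $\sum_xw(x)=1$. Combining (11), (12) and (13) gives

$$\mathbb E_t[\Phi_{t+1}]-\Phi_t\ \ge\ \Big(\frac{500}{20}-\frac3{20}-24\Big)G-\frac{2\lambda DF}s\,\mathbb E_t\big[|L_{t+1}\setminus L_t|\big]-O\!\Big(\delta+\frac{\mu^4}{|A|}\Big).$$

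The coefficient of $G$ is positive, which proves the lemma. □
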